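# Arbitrarily slow learning of correlated equilibria in quadratic games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The speed at which regret-minimizing play approaches the set of correlated equilibria is studied in games with compact sets of strategies. It is shown that, unlike in finite games, a bound on the regret implies no rate of convergence. This is so already for four players with actions in an interval, concave quadratic payoffs, and a unique correlated equilibrium. With a larger but fixed number of players, it is undecidable whether regret-minimizing play must converge to the unique Nash equilibrium of such a game.

## 1 Introduction

In a correlated equilibrium (Aumann [2]) a mediator draws a profile of actions and privately tells each player his own component, and nobody gains by disobeying. Players can get there without a mediator. In a repeated finite game it is enough that each of them keeps his internal regret small, see Foster and Vohra [7] and Hart and Mas-Colell [9]. Stoltz and Lugosi [19] carried this over to continuous games on convex compact sets. Under their procedure, the distance from the empirical distribution of play to the set of correlated equilibria tends to zero.

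The rates given in [19] bound the regret rather than this distance. The same holds for later upper bounds, such as those of Fishelson et al. [6], and for the high-dimensional lower bounds of Anagnostides et al. [1]. In a finite game the distinction is harmless: by Hoffman's inequality [12], an $\varepsilon$-correlated equilibrium lies within $O(\varepsilon)$ of an exact one. We ask whether anything of the kind survives on compact sets. To give a positive answer its best chance, we take actions in $[0,1]$ and payoffs that are quadratic and strictly concave in one's own action, as in the usual models of oligopoly and network interaction [5]. We also allow the assumption that the correlated equilibrium is unique.

Our main result (Theorems 4 and 5) is that no rate survives. We exhibit a four-player game with a parameter $\theta$ whose correlated equilibrium is unique if and only if $\theta$ is irrational. The worst distance of an $\varepsilon$-correlated equilibrium from it is governed by the continued fraction of $\theta$. It has exact order $1/\ln(1/\varepsilon)$ for almost every $\theta$, and it decays arbitrarily slowly for suitable $\theta$. The procedure of [19] has runs that are just as slow. We further show that uniqueness of correlated equilibrium is undecidable in quadratic games (Theorem 6). In finite games, uniqueness is stable under perturbations (Viossat [21]) and can be tested in polynomial time (Gilboa and Zemel [8]).

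The closest earlier work is that of Stein, Ozdaglar, and Parrilo [17,18]. In [17] they build correlated equilibria of a bilinear game from measure-preserving maps, such as rotations, by dividing an invariant measure by a weight whose reciprocal is integrable. We borrow this idea. In our game, however, the incentives exclude every other nontrivial equilibrium, and integrability fails by a logarithm. We confine the support of equilibria by summing the players' gains from departures, as do Myerson [15] and Ui [20]. The coding of machines and of infinite advice by real numbers comes from Moore [14] and Siegelmann and Sontag [16].

Section 2 contains the definitions and Section 3 the main statements, which are proved in Sections 4 and 5. Section 6 explains why the equilibrium has to lie on the boundary. In Section 7 the same tools yield a converse to the description of the set of correlated equilibria in [19].

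## 2 Definition of the games

### 2.1 Quadratic games

Each player $k=1,\dots,N$ has the strategy set $S^k=[0,1]$. Profiles are written $s=(s^{-k},s^k)\in S=[0,1]^N$.

**Definition 1** *A game is* quadratic *if each payoff $h^k$ is a polynomial of degree two that is strictly concave in $s^k$. Its* marginal losses *are $F^k=-\partial h^k/\partial s^k$.*

Thus $F(s)=Ms+b$, where the matrix $M$ has a positive diagonal. Every such pair $(M,b)$ comes from a quadratic game, and it determines the incentives, because

$$h^k(s^{-k},a)-h^k(s)=(s^k-a)F^k(s)-\frac{M_{kk}}2(s^k-a)^2 . \tag{1}$$

A *departure* is a measurable map $\psi:[0,1]\to[0,1]$. Following Hart and Schmeidler [10], we call a probability measure $\pi\in\mathcal P(S)$ an *$\varepsilon$-correlated equilibrium* if

$$\mathbb E_\pi\big[h^k(s^{-k},\psi(s^k))-h^k(s)\big]\le\varepsilon$$

for all $k$ and all departures $\psi$. The set of correlated equilibria, for which $\varepsilon=0$, is denoted by $\Pi$.

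**Lemma 2** *In a quadratic game the following hold.*

*(a) If $\pi$ is an $\varepsilon$-correlated equilibrium with $0\le\varepsilon\le1$, then for all $k$ and $\psi$,*
$$\mathbb E_\pi\big[(s^k-\psi(s^k))F^k\big]\le(1+M_{kk}/2)\sqrt\varepsilon .$$

*(b) $\pi\in\Pi$ if and only if, for all $k$, $\mathbb E_\pi[F^k\mid s^k]$ is almost surely nonpositive on $\{s^k>0\}$ and nonnegative on $\{s^k<1\}$.*

*(c) If the marginal losses of a second quadratic game are uniformly within $\delta$ of $F$, then its correlated equilibria are $\delta^2/(2\min_kM_{kk})$-correlated equilibria of the first.*

**Proof** For (a), apply (1) to the departure $(1-\gamma)\,\mathrm{id}+\gamma\psi$ with $\gamma=\sqrt\varepsilon$, or with $\gamma\to0$ if $\varepsilon=0$. By (a) and (1), $\pi\in\Pi$ exactly when $\mathbb E_\pi[(s^k-\psi(s^k))F^k]\le0$ for all $k$ and $\psi$, which is (b). In (c), with $v=s^k-\psi(s^k)$, the expected gain is at most $\mathbb E[\delta|v|-M_{kk}v^2/2]\le\delta^2/(2M_{kk})$. □

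### 2.2 Distance to equilibrium

Let $\|\cdot\|$ be the supremum norm and $d$ the associated Wasserstein distance of order one, which metrizes the weak-$*$ topology of $\mathcal P(S)$. We only use that $d(\pi,\delta_{s_*})=\mathbb E_\pi\|s-s_*\|$. Define

$$\omega(\varepsilon)=\sup\{d(\pi,\Pi):\pi\text{ is an }\varepsilon\text{-correlated equilibrium}\}.$$

This is the bound on the distance that follows from an average regret of $\varepsilon$ against all departures.

## 3 Rates of convergence in repeated games

### 3.1 The learning procedure

We recall the procedure behind [19, Theorem 6]. Fix a sequence $(\psi_j)_{j\ge1}$ that is dense among the continuous departures. Block $r$ consists of the rounds $2^{r-1},\dots,2^r-1$. Put

$$m_r=\lfloor\exp(2^{r/2})\rfloor,\qquad \eta_r^k=H_k^{-1}\sqrt{2^{2-r}\ln m_r},$$

where $H_k$ is a bound on $|h^k|$. In round $t$ of block $r$, player $k$ plays any solution $a\in[0,1]$ of the fixed-point equation

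$$\sum_{j\le m_r}\exp\big(\eta^k_rR^k_{j,t}\big)\,\big(\psi_j(a)-a\big)=0, \tag{2}$$

where $R^k_{j,t}$ is the sum of $h^k(s_u^{-k},\psi_j(s_u^k))-h^k(s_u)$ over the earlier rounds $u$ of the block.

A *run* is a sequence of profiles $(s_t)$ obtained when everybody plays in this way. It is shown in [19] that along any run the regret against each $\psi_j$ is $O(n^{3/4})$, and that $\pi_n=\frac1n\sum_{t\le n}\delta_{s_t}$ satisfies $d(\pi_n,\Pi)\to0$. The dense sequence is left free there. We use the one provided by Lemma 8 below, which does not depend on the game.

### 3.2 Main results

**Example 3** Let $\theta\in[1/2,1]$ and $\tau=\theta/\ln(1+\theta)$, so that $\tau<2$. Write the profiles of four players as $s=(x,y,w,z)$, and put

$$e=y-x-\theta w+z,\qquad \ell=x-2w .$$

The game $\Gamma_\theta$ has the marginal losses

$$\begin{aligned}
F^1&=\ell-7e, & F^3&=\theta\ell-(8\theta+2)e+\tau z+1-w,\\
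F^2&=8e-\ell, & F^4&=8e-\ell-\tau w+2-z-w .
\end{aligned}$$

The diagonal of $M$ is $(8,8,8\theta^2-1,7)$, with entries in $[1,8]$. Since $F(0)=(0,0,1,2)$, the profile $0$ is a Nash equilibrium.

For irrational $\theta$ and $T\ge1$, let $p(T)/q(T)$ be the last convergent of the continued fraction of $\theta$ with denominator at most $T$. It lies in $[1/2,1]$, and

$$\left|\theta-\frac{p(T)}{q(T)}\right|<\frac1{T\,q(T)} . \tag{3}$$

Put $\Lambda(T)=1+\ln q(T)$. This function increases to infinity.

**Theorem 4 (Main result)** *The game $\Gamma_\theta$ has a unique correlated equilibrium if and only if $\theta$ is irrational. There are absolute constants $c,C>0$ such that, for irrational $\theta$ and $0<\varepsilon\le c$,*

$$\frac c{\Lambda(\varepsilon^{-1})}\le\omega(\varepsilon)\le\frac C{\Lambda(\varepsilon^{-1/12})}, \tag{4}$$

*and some run satisfies $d(\pi_n,\Pi)\ge c/\Lambda(n)$ for all large $n$.*

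*In particular, for every sequence $\rho_n\to0$ there are an irrational $\theta$ and a run such that $\omega(1/n)\ge\rho_n$ and $d(\pi_n,\Pi)\ge\rho_n$ for infinitely many $n$.*

If $\theta$ is irrational and not a Liouville number, then $\Lambda(T)$ is of order $\ln T$. In that case (4) shows that $\omega(\varepsilon)$ is of exact order $1/\ln(1/\varepsilon)$.

With more players, arbitrary slowness holds at all large horizons.

**Theorem 5 (Main result, all horizons)** *There is a rational matrix $M$ with the following property. For every sequence $\rho_n\to0$ there is a vector $b$ such that the quadratic game $(M,b)$ has a unique correlated equilibrium, and some run satisfies $d(\pi_n,\Pi)\ge\rho_n$ for all large $n$.*

**Theorem 6** *There are a rational matrix $M$ and an algorithm that turns any Turing machine into a rational vector $b$, such that the quadratic game $(M,b)$ has a unique Nash equilibrium $s_*$ and the following holds. If the machine halts, then $\Pi=\{\delta_{s_*}\}$, and $d(\pi_n,\delta_{s_*})\to0$ along every run. Otherwise $\Pi\neq\{\delta_{s_*}\}$, and $d(\pi_n,\delta_{s_*})\to1$ along some run.*

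**Remark 7** These theorems concern what regret minimization guarantees. They do not say that every run, or every learning rule, is slow: players who start at the Nash equilibrium and stay there have no regret. Nor do we claim that the games are generic. We leave open whether four is the smallest possible number of players.

### 3.3 From approximate equilibria to runs

All our runs come from the next lemma, whose proof is in the Appendix.

**Lemma 8** *The sequence $(\psi_j)$ can be chosen so that the following holds in every quadratic game. Suppose that $\mu_t\in\mathcal P(S)$ satisfy*

$$\sup_{k,\psi}\ \mathbb E_{\mu_t}\big[(s^k-\psi(s^k))F^k\big]=O(1/t). \tag{5}$$

*Then there is a run with $\frac1n\sum_{t\le n}\big(s_t-\mathbb E_{\mu_t}[s]\big)=O(n^{-1/3})$.*

## 4 A game with four players

In this section all implied constants are absolute. In $s\cdot F(s)$, the terms containing $\ell$ add up to $-\ell e$, those containing $e$ add up to $8e^2+\ell e$, and those containing $\tau$ cancel. Hence

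$$s\cdot F(s)=8e^2+w(1-w)+z(1-z)+z(1-w)\ge0 . \tag{6}$$

By Lemma 2(a) with $\psi=0$, correlated equilibria live on the zeros of (6). There the third player acts as a switch. If $w=0$ then $y=x$, and if $w=1$ then $y=x+\theta$ modulo one, with $z$ as the carry.

The idea of the proof is as follows. Obedience forces a weighted law of $x$ on $\{w=1\}$ to be invariant under this rotation. Each unit of weight at $x$ must be offset by a mass $1/x$ on $\{w=0\}$. The total mass needed is infinite for Lebesgue measure, but only about $\ln q$ for an orbit of period $q$.

### 4.1 Rational parameters

**Lemma 9** *If $\theta=p/q\in[1/2,1]$, then $\Gamma_\theta$ has a correlated equilibrium under which $w=1$ with probability at least $1/(7+2\ln q)$.*

**Proof** For $i=0,\dots,q-1$ and a number $u$ to be chosen, put

$$x_i=\frac{i+u}q,\qquad z_i=\mathbf 1_{\{i+p\ge q\}},\qquad y_i=x_i+\theta-z_i .$$

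The $y_i$ are a permutation of the $x_i$. The quantity $\frac1q\sum_iz_i/(2-x_i)$ is a Riemann sum for $\int_{1-\theta}^1da/(2-a)=\ln(1+\theta)$. The integrand is convex and strictly increasing, so the sum is at most the integral for $u=1/2$ and exceeds it for $u=1$. We may therefore choose $u\in[1/2,1)$ such that

$$\sum_i\frac{z_i}{2-x_i}=q\ln(1+\theta)=\frac p\tau . \tag{7}$$

Give mass $1/x_i$ to $(x_i,x_i,0,0)$ and mass $1/(2-x_i)$ to $(x_i,y_i,1,z_i)$. At all these profiles $e=0$. We check Lemma 2(b), which is unaffected by normalization.

Mass times $\ell$ equals $1$ at profiles of the first kind and $-1$ at those of the second. Each recommendation to player 1 or 2 occurs in exactly one profile of each kind. Thus both conditional marginal losses vanish.

If $w=0$, then $F^3=\theta x_i+1>0$. By (7), the integral of $F^3$ over $\{w=1\}$ is $-\theta q+p=0$.

If $z=0$, then $F^4$ equals $2-x_i$ or $3-x_i-\tau$, and both are positive. If $z=1$, then $F^4=2-x_i-\tau$, and its integral over this event is $p-p=0$.

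Finally, $\{w=1\}$ has mass at least $q/2$, while $\{w=0\}$ has mass $q\sum_i1/(i+u)\le q(3+\ln q)$. □

### 4.2 Irrational parameters

We need the following classical inequality, see Herman [11, Chapter VI].

**Proposition 10 (Denjoy–Koksma inequality)** *Let $p,q$ be coprime with $|\theta-p/q|<1/q^2$, and let $g$ be a $1$-periodic function with total variation $V$ over a period. Then, for all $a$,*
$$\Big|\sum_{j=0}^{q-1}g(a+j\theta)-q\int_0^1g\,\Big|\le V .$$

**Lemma 11** *If $\theta$ is irrational and $\pi$ is an $\varepsilon$-correlated equilibrium of $\Gamma_\theta$ with $0<\varepsilon\le1$, then $\mathbb E_\pi\|s\|=O\big(1/\Lambda(\varepsilon^{-1/12})\big)$.*

**Proof** Put $\delta=\varepsilon^{1/4}$ and $q=q(\varepsilon^{-1/12})$, so that $q^3\delta\le1$. Lemma 2(a) gives

$$\mathbb E[s^kF^k]-\mathbb E[\psi(s^k)F^k]\le5\delta^2 .$$

Taking $\psi=0$ and using (6), we get $\mathbb E[s\cdot F]\le20\delta^2$ and $\mathbb E[s^kF^k]\ge-15\delta^2$ for each $k$. Hence $\mathbb E[\psi(s^k)F^k]\ge-20\delta^2$ for every departure. Moreover,

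$$\Delta=|e|+w(1-w)+z(1-z)+z(1-w)$$

satisfies $\mathbb E[\Delta]=O(\delta)$.

Since $F^1=\ell+O(\Delta)$ and $F^2=-\ell+O(\Delta)$, it follows that $\mathbb E[\psi(x)\ell]\ge-O(\delta)$ and $\mathbb E[\psi(y)\ell]\le O(\delta)$. The choice $\psi=1$ gives $|\mathbb E[\ell]|=O(\delta)$. Replacing $\psi$ by $1-\psi$ then shows that, for every departure,

$$\big|\mathbb E[\psi(x)\ell]\big|+\big|\mathbb E[\psi(y)\ell]\big|=O(\delta). \tag{8}$$

Define a measure $\nu$ by $\nu[f]=\mathbb E[(2-x)\,w\,f(x)]$. We show that it is almost invariant under the rotation. Let $f:\mathbb R\to[0,q]$ be $1$-periodic and $4q^2$-Lipschitz, and let $\bar w,\bar z$ be the integers nearest to $w,z$. The differences $w-\bar w$ and $y-(x+\theta\bar w-\bar z)$ are $O(\Delta)$. Considering the cases $\bar w=0$ and $\bar w=1$, we obtain

$$\ell\,\big(f(x)-f(y)\big)=(2-x)\,w\,\big(f(x+\theta)-f(x)\big)+O(q^2\Delta).$$

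Taking expectations and applying (8) to $f/q$ yields

$$\big|\nu[f(\cdot+\theta)]-\nu[f]\big|=O(q^2\delta). \tag{9}$$

Let $g$ be the $1$-periodic function with $g(a)=\min\{q^2a,\,1/a-1\}$ on $(0,1]$. Its two branches meet between $1/(2q)$ and $1/q$. So $g$ takes values in $[0,q]$, is $4q^2$-Lipschitz, has variation at most $2q$, and has integral at least $\ln q-1$. By (3) and Proposition 10,

$$\frac1q\sum_{j<q}g(\cdot+j\theta)\ge\ln q-3 .$$

Integrating against $\nu$ and applying (9) to the translates of $g$, we find

$$(\ln q-3)\,\nu[1]\le\nu[g]+O(q^3\delta).$$

On the other hand, $(2-x)w=x(1-w)-\ell$ and $x\,g(x)\le1$. Thus (8) gives $\nu[g]\le1+O(q\delta)$. As $\mathbb E[w]\le\nu[1]\le2$, we conclude that $\mathbb E[w]=O(1/(1+\ln q))$.

The other coordinates obey the same bound, because $x=\ell+2w$, $z\le w+\Delta$, $y\le x+w+\Delta$, and $\delta\le q^{-3}$. □

### 4.3 Proof of Theorem 4

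For rational $\theta$, Lemma 9 gives a correlated equilibrium other than $\delta_0$. For irrational $\theta$, letting $\varepsilon\to0$ in Lemma 11 shows that $\Pi=\{\delta_0\}$. The same lemma is then the upper bound in (4).

Let $\mu_T$ be the equilibrium of Lemma 9 for the parameter $p(T)/q(T)$. Then $\mathbb E_{\mu_T}[w]\ge1/(7\Lambda(T))$. The coefficients of $F$ are Lipschitz in $\theta$, so by (3) the marginal losses of the two games differ by $O(1/T)$. By Lemma 2(c), $\mu_T$ is an $O(T^{-2})$-correlated equilibrium of $\Gamma_\theta$. The choice $T=1/\varepsilon$ gives the lower bound in (4).

The sequence $(\mu_t)$ also satisfies (5). Lemma 8 therefore provides a run with

$$d(\pi_n,\Pi)\ge\frac1n\sum_{t\le n}w_t\ge\frac1{7\Lambda(n)}-O(n^{-1/3}).$$

Here the last constant may depend on the run. The error term is eventually negligible, because $\Lambda(n)\le1+\ln n$.

For the last assertion, choose the partial quotients of $\theta$ one at a time. Given the denominator $q_i$ of the $i$-th convergent, make $q_{i+1}$ so large that $n=q_{i+1}-1$ satisfies $\rho_n\le c/(1+\ln q_i)$. For these $n$ we have $\Lambda(n)=1+\ln q_i$. □

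## 5 Games with prescribed equilibria

We now build games in which the behavior on $\{w=1\}$ is prescribed. The constraints that can be imposed are enlarged in steps.

### 5.1 Linear constraints and conditional expectations

A *program* consists of a set

$$Z=\{v\in[0,1]^n:\ Gv\le g,\ \ v_i\in\{0,1\}\text{ for }i\in I\}$$

and finitely many conditions $\mathbb E[\ell_r(v)\mid v_{i_r}]=0$, where the $\ell_r$ are linear forms. We require a *base point* in $Z$ at which all binary coordinates and all $\ell_r$ vanish. A *solution* is a probability measure on $Z$ that meets the conditions.

**Lemma 12** *For every program there are a quadratic game $(M,b)$ and an affine map $\iota:Z\to S$, whose first $n$ coordinates are the identity, such that $\Pi$ is the set of images of solutions under $\iota$. The image of any probability measure on $Z$ satisfies*

$$\mathbb E\big[(s^k-\psi(s^k))F^k\big]\le\max_r\ \mathbb E\,\big|\mathbb E[\ell_r\mid v_{i_r}]\big| \tag{10}$$

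*for all $k$ and $\psi$. The same $M$ serves for all $g$ in a bounded set. It is rational if $G$ and the $\ell_r$ are, and then $b$ is a rational affine function of $g$.*

**Proof** Define $\iota$ by appending three groups of coordinates to $v$:

- the slacks $(g-Gv)_j/L$, for a large integer $L$;
- two copies $s^{a_r},s^{a'_r}$ of $v_{i_r}$, for each $r$;
- the complement $1-s^k$ of every coordinate introduced so far.

Then $\iota(Z)$ is the set of $s\in S$ that are binary on $I$ and satisfy a linear system $Bs=c$. The matrix $B$ does not depend on $g$ and has no zero column. We scale the system so that every column has squared Euclidean length at least $2$. With $\mathbf e_k$ the unit vectors, put

$$F(s)=B^{\top}(Bs-c)+\sum_{i\in I}(1-s^i)\,\mathbf e_i+\sum_r\Big(\ell_r(s)\,(\mathbf e_{a_r}-\mathbf e_{a'_r})-(s^{a_r}-s^{a'_r})\,\nabla\ell_r\Big).$$

The last sum is a skew-symmetric linear map of $s$, so $M_{kk}\ge1$. If $s_*$ is the image of the base point, then

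$$(s-s_*)\cdot F(s)=\|Bs-c\|_2^2+\sum_{i\in I}s^i(1-s^i).$$

By Lemma 2(a) with the constant departures $s_*^k$, every correlated equilibrium is concentrated on $\iota(Z)$.

On this set $F^{a_r}=\ell_r$, $F^{a'_r}=-\ell_r$, $F^i=1-s^i$ for $i\in I$, and all other marginal losses vanish. This gives (10). It also shows that the conditions of Lemma 2(b) are automatic except for the players $a_r,a'_r$. These two receive the same recommendation and have opposite marginal losses. Together, their conditions say exactly that $\mathbb E[\ell_r\mid v_{i_r}]=0$. □

**Remark 13** The redundant equation $L'\sum_ks^k=L'N/2$ may be appended to $Bs=c$. This adds $(L')^2$ to every entry of $M$. Hence, in Theorems 5 and 6, all best-reply slopes $-M_{kj}/M_{kk}$ may be taken as close to $-1$ as desired, so that actions are almost perfect substitutes.

### 5.2 Equations between laws

Write $U\sim[V,W]$ if the law of $U$ is the average of the laws of $V$ and $W$. A *system* requires of a random vector $v\in[0,1]^n$ that it lie almost surely in a given finite union of rational polytopes, and that it satisfy finitely many scalar equations $v_{i_1}\sim[v_{i_2},v_{i_3}]$.

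A set of laws on a cube is *definable* if it is the set of laws of the first coordinates of the solutions of some system. For $K\subset\mathcal P([0,1]^{m+1})$ and $\alpha\in[0,1]$, put $K_\alpha=\{\mu:\mu\otimes\delta_\alpha\in K\}$.

**Lemma 14** *Let $K\subset\mathcal P([0,1]^{m+1})$ be definable, $y_*\in[0,1]^m$, and $\alpha\in[0,1]$. There is a program, whose first coordinates are $Y\in[0,1]^m$ and a binary $w$, with the following properties.*

*(a) The base point has $Y=y_*$. It is the only point of $Z$ with $w=0$, and it carries the only Dirac solution.*

*(b) In a solution with $\mathbb P(w=1)>0$, the law of $Y$ given $w=1$ belongs to $K_\alpha$.*

*(c) Each element of $K_\alpha$ is the law of $Y$ in a solution with $w=1$ almost surely.*

*The data $G$ and $\ell_r$ are rational and depend only on $K$, while $g$ is a rational affine function of $(y_*,\alpha)$.*

**Proof** Take a system defining $K$, with variables $v=(Y,v_{m+1},\dots)$. Adding a trivial equation if needed, we assume that it has at least one. Impose

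$$\|v-(y_*,0,\dots,0)\|\le w,\qquad|v_{m+1}-\alpha|\le1-w .$$

Give the $j$-th polytope a binary variable $\beta_j$, with $\sum_j\beta_j=w$. Write each of its inequalities as $A(v)\le0$, scaled so that $A\le1$ on the cube, and impose $A(v)\le1-\beta_j$.

For each equation $v_{i_1}\sim[v_{i_2},v_{i_3}]$, introduce binary variables $c_1,c_2,c_3$ with sum $w$, and a variable $u\le w$ with $|u-v_{i_j}|\le1-c_j$ for $j=1,2,3$. Require

$$\mathbb E[3c_j-w\mid v_{i_j}]=0\quad(j=1,2,3),\qquad\mathbb E[2c_1-c_2-c_3\mid u]=0 .$$

Under the first three conditions, every bounded measurable $f$ satisfies

$$\mathbb E\big[(2c_1-c_2-c_3)f(u)\big]=\tfrac13\,\mathbb E\big[w\,\big(2f(v_{i_1})-f(v_{i_2})-f(v_{i_3})\big)\big].$$

So the fourth condition is the original equation, conditionally on $w=1$. This proves (b).

For (c), start from a solution of the system and set $w=1$. Let $\beta$ select the first polytope containing $v$. For each equation, choose the index with $c_j=1$ uniformly and independently of $v$.

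For (a), note that $w=0$ forces $Y=y_*$ and all other variables to vanish, and that this point is feasible. A Dirac solution has $3c_1=w$, and hence $w=0$. □

A subset of a cube is *effectively closed* if it is obtained by removing a computably enumerable family of open rational boxes. The next result is proved in the Appendix.

**Proposition 15** *(a) If $E$ is effectively closed, then the set of laws concentrated on $E$ is definable.*

*(b) For every $m$ there is a definable $K\subset\mathcal P([0,1]^{m+1})$ such that each closed convex subset of $\mathcal P([0,1]^m)$ equals $K_\alpha$ for some $\alpha$.*

### 5.3 Proof of Theorem 5

We may assume that $\rho_n\ge n^{-1/4}$. Choose $1\le j_1<j_2<\cdots$ such that $\rho_t\le1/(2i+2)$ whenever $t\ge2^{j_i}$, and put $a_i=2^{-j_i}$. Let $\mu$ give mass $a_i$ to the point $a_i$ for every $i$, and the remaining mass to the point $1$.

Take $K$ from Proposition 15(b) with $m=1$, and choose $\alpha$ with $K_\alpha=\{\mu\}$. Consider the program of Lemma 14 with $y_*=0$. Add to it a variable $x$, with base value $0$, subject to

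$$|x-Y|\le1-w,\qquad\mathbb E[w-x\mid x]=0 . \tag{11}$$

Thus $x$ is the posterior probability of $\{w=1\}$ for someone who sees $x$, and it equals $Y$ on that event. Let $(M,b)$ be the game given by Lemma 12. Only $b$ depends on $\alpha$.

Consider a solution, and put $\lambda=\mathbb P(w=1)$. By (11) and Lemma 14(b),

$$a_i\,\mathbb P(x=a_i)=\mathbb P(w=1,\,x=a_i)=\lambda a_i .$$

Infinitely many disjoint events thus have probability $\lambda$, so $\lambda=0$. Then $\mathbb E[x]=\mathbb E[w]=0$, and the solution sits at the base point. The correlated equilibrium is therefore unique.

Now put $\lambda_t=1/(1+\#\{i:a_i\ge1/t\})$. This sequence is nonincreasing, and $\lambda_t\ge2\rho_t$ for large $t$. Define a probability measure as follows.

- Give weight $\lambda_t$ to a solution from Lemma 14(c), with $x=Y$.
- For each $a_i\ge1/t$, give weight $\lambda_t(1-a_i)$ to the base point with $x$ changed to $a_i$.
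- Give the remaining weight to the base point.

The conditions from Lemma 14 hold exactly. The expectation in (11) vanishes at $x=0$ and at $x=1$. It also vanishes at $x=a_i\ge1/t$, where the two contributions are $\pm\lambda_ta_i(1-a_i)$. The other values of $x$ have total probability at most $2/t$.

By (10), the images of these measures satisfy (5). Lemma 8 gives a run with $d(\pi_n,\Pi)\ge\lambda_n-O(n^{-1/3})$, which is at least $\rho_n$ for large $n$. □

### 5.4 Proof of Theorem 6

Number the Turing machines, and let $E_0$ consist of $0$ and of the numbers $2^{-i}$ such that machine $i$ never halts. This set is effectively closed. By Proposition 15(a), the set $K$ of laws concentrated on $[0,1]\times E_0$ is definable.

Given machine $i$, apply Lemmas 14 and 12 with $y_*=0$ and $\alpha=2^{-i}$. The matrix $M$ is fixed, and $b$ is a rational affine function of $\alpha$. By strict concavity all Nash equilibria are pure, so Lemma 14(a) shows that $s_*$ is the only one.

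If the machine halts, then $K_\alpha$ is empty and $\Pi=\{\delta_{s_*}\}$. Every run converges to it by [19]. Otherwise some correlated equilibrium has $w=1$ almost surely, whereas $w=0$ at $s_*$. It remains to apply Lemma 8 with every $\mu_t$ equal to this equilibrium. □

## 6 A note on interior equilibria

In our examples some bounds on the actions are binding at the equilibrium. This is necessary, as the following combination of known arguments shows. The sufficient condition for uniqueness is that of Ui [20]. The converse uses the alternative of Barker, Berman, and Plemmons [3] and a bounded version of the Gaussian equilibria of Bergemann and Morris [4].

**Proposition 16** *Suppose that a quadratic game has a Nash equilibrium $s_*\in(0,1)^N$. Then $\Pi=\{\delta_{s_*}\}$ if and only if $DM+M^\top D$ is positive definite for some diagonal matrix $D$. In that case $\omega(\varepsilon)=O(\sqrt\varepsilon)$.*

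**Proof** Write $u=s-s_*$, so that $F=Mu$. If $D$ exists, its diagonal is positive. Let each player move a fraction $\gamma$ of the way to $s_*^k$, and weight his gain by $D_{kk}$. By (1), for small fixed $\gamma$ the total is at least a positive multiple of $\|u\|^2$. So $\mathbb E\|u\|^2=O(\varepsilon)$ in every $\varepsilon$-correlated equilibrium.

If no $D$ exists, separate the subspace of matrices $DM+M^\top D$ from the positive definite cone. This gives a positive semidefinite $\Sigma\ne0$ with $(M\Sigma)_{kk}=0$ for all $k$. Take $u=\gamma\Sigma^{1/2}\xi$, with $\xi$ uniform on the unit sphere and $\gamma$ small. Then $F^k$ and $u^k$ are inner products of $\xi$ with two orthogonal vectors. By reflection symmetry $\mathbb E[F^k\mid u^k]=0$, and we have a second correlated equilibrium. □

## 7 A link with the structure of the set of equilibria

By [19, Remark 2 and Example 3], the set $\Pi$ of a quadratic game is convex and compact, and it contains a Dirac mass. If only some of the players are observed, nothing more can be said, even when the interaction matrix is fixed. This may be compared with the realization of polytopes by finite games in Lehrer, Solan, and Viossat [13], and with the question about moments in [17, Section 5].

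**Theorem 17** *For every $m$ there is a rational matrix $M$ such that, as $b$ varies, the set of laws of $(s^1,\dots,s^m)$ under the correlated equilibria of $(M,b)$ ranges over exactly the convex compact subsets of $\mathcal P([0,1]^m)$ that contain a Dirac mass.*

**Proof** The three properties pass to marginals. Conversely, write such a set as $K_\alpha$ by Proposition 15(b), and let $\delta_{y_*}$ belong to it. In the game given by Lemmas 14 and 12, the laws of $Y$ are the mixtures of $\delta_{y_*}$ with elements of $K_\alpha$. These mixtures form $K_\alpha$ itself. □

## Appendix

### Proof of Lemma 8

Take a dense sequence $(\varphi_r)$ of continuous departures with $\varphi_r$ being $r$-Lipschitz. (Insert constant maps into a dense list of Lipschitz maps.) Let $\zeta_r$ be the piecewise linear function that equals $0$ at the even multiples of $4^{-r}$ and $1$ at the odd ones. With $m_0=0$, put $\psi_{m_{r-1}+1}=\varphi_r$ and

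$$\psi_j=(1-\gamma_j)\,\mathrm{id}+\gamma_j\zeta_r,\qquad m_{r-1}+2\le j\le m_r,$$

for distinct $\gamma_j\in[4^{-r}/2,\,4^{-r}]$. Call these last maps *fresh* in block $r$. They are $2$-Lipschitz. We show that they make the solutions of (2) dense enough to follow a random sequence.

Draw $\sigma_t$ from $\mu_t$, independently. Each map used in block $r$ has the form $(1-\gamma)\,\mathrm{id}+\gamma\chi$, where $0<\gamma\le1$ and $\chi$ is one of $\varphi_1,\dots,\varphi_r,\zeta_1,\dots,\zeta_r$. By (1), its gain at $\sigma_t$ is at most $\gamma$ times

$$\big(\sigma_t^k-\chi(\sigma_t^k)\big)F^k(\sigma_t).$$

These variables are independent in $t$ and bounded, and their means are at most $O(1/t)$. Apply Hoeffding's inequality, a union bound, and the Borel–Cantelli lemma. Almost surely, for large $r$, their sums over all initial segments of block $r$ are at most $r2^{r/2}$, for all $k$ and all $2r$ maps $\chi$. Likewise, $\frac1n\sum_{t\le n}(\sigma_t-\mathbb E\sigma_t)=O(n^{-1/3})$ almost surely. Fix a realization with both properties.

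It suffices to find a run with $\|s_t-\sigma_t\|\le2\cdot4^{-r}$ throughout block $r$, for all large $r$. Earlier blocks are played arbitrarily. Suppose that the bound holds in the rounds of block $r$ before $t$.

The gains are $O(r)$-Lipschitz in the profile, so $R^k_{j,t}\le2r2^{r/2}$ for all $j\le m_r$. Since $\eta^k_r=O(2^{-r/4})$, the maps that are not fresh have total weight in (2) at most

$$(m_{r-1}+1)\exp\big(O(r2^{r/4})\big).$$

A fresh map has $|R^k_{j,t}|=O(2^{-r})$. So the fresh maps have total weight $W\ge(m_r-m_{r-1}-1)/2$. As $\ln(m_r/m_{r-1})$ is of order $2^{r/2}$, the first total is less than $16^{-r}W/2$ for large $r$.

Now let $a=i4^{-r}$ with $0<i<4^r$. For every fresh map, $\psi_j(a)-a$ has absolute value at least $16^{-r}/2$. It is positive for odd $i$ and negative for even $i$. The left-hand side of (2) therefore alternates in sign along these points, and it has a zero within $2\cdot4^{-r}$ of $\sigma_t^k$. Player $k$ plays this zero, which completes the induction. □

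### Proof of Proposition 15

We call a condition on a random vector definable if the set of laws satisfying it is definable. Such conditions can be combined, since the auxiliary variables of several systems may be drawn conditionally independently given the main ones. Variables may also be discarded, and rational affine expressions with values in $[0,1]$ may be named by new variables.

Throughout, $J$ denotes an independent random variable with $\mathbb P(J=j)=2^{-j-1}$ for $j\ge0$.

For an integer $D\ge3$, let $\mathbf C_D$ be the Cantor set of the numbers $(D-1)\sum_{i\ge1}\xi_iD^{-i}$ with digits $\xi_i\in\{0,1\}$. Let $\kappa$ be the continuous nondecreasing function on $[0,1]$ that sends this number to $\sum_i\xi_i2^{-i}$. Put $\mathcal G_D=\{(a,\kappa(a)):a\in\mathbf C_D\}$.

A player sees only one real number, so systems contain only scalar equations. The next lemma removes this restriction.

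**Lemma 18** *The condition that $X\in\mathcal G_D$ almost surely is definable. So is the condition $U\sim[V,W]$ for random vectors in $[0,1]^k$.*

**Proof** On the unit square, define

$$H(a,a')=\operatorname{dist}(a,\mathbf C_D)+\max_{t\in[0,1]}\int_a^t\big(a'-\kappa(u)\big)\,du .$$

The maximum is attained at any $t$ with $\kappa(t)=a'$. The function $H$ is nonnegative and vanishes exactly on $\mathcal G_D$. For $\xi\in\{0,1\}$, consider the map

$$P_\xi(a,a')=\Big(\frac{a+(D-1)\xi}D,\ \frac{a'+\xi}2\Big).$$

By self-similarity, it divides the first term of $H$ by at least $D$ and the second by $2D$. Hence $H\circ P_\xi\le H/3$.

The only term of $H$ that involves both arguments is $-aa'$. So $H$ is a sum of continuous functions of the three forms $a$, $a'$, and $(a+a')/2$. Introduce points $X',X''$ of the square with $X'\in\{P_0X'',P_1X''\}$. For each of the three forms $f$, impose $f(X')\sim[f(X),f(X'')]$. Then

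$$2\,\mathbb E H(X')=\mathbb E H(X)+\mathbb E H(X'')\ge\mathbb E H(X)+3\,\mathbb E H(X'),$$

so that $X\in\mathcal G_D$ almost surely. Conversely, if $X\in\mathcal G_D$, deleting its first $J$ and $J+1$ digits gives suitable $X'$ and $X''$.

For the second claim take $D=2^k+1$. The form $f(a)=2^{-k}\sum_{i=1}^k2^{i-1}a_i$ is injective on $\mathbf C_D^k$. Indeed, the digits of $f(a)$ in base $D$ are at most $D-2$, and they list in binary the digits of the $a_i$.

Require vectors $\tilde U,\tilde V,\tilde W\in\mathbf C_D^k$ that $\kappa$ maps coordinatewise to $U,V,W$, and impose $f(\tilde U)\sim[f(\tilde V),f(\tilde W)]$. By injectivity this implies $U\sim[V,W]$. For the converse, lift the three vectors by one Borel right inverse of $\kappa$ on $\mathbf C_D$. □

**Proof of (a)** Let $E\subset[0,1]^k$. Some machine, given binary expansions of the coordinates of $y$, halts if and only if $y\notin E$. It waits until the closed dyadic box determined by the digits read so far lies in one of the removed boxes.

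Implement it with a finite control and finitely many stacks of binary digits. Initially the first $k$ stacks hold the expansions and the others hold zeros. As in [14,16], code each stack by a point of $\mathbf C_3$ and the control state by a rational number. The top digit $\xi$ is read by testing membership in $[0,1/3]$ or $[2/3,1]$. Popping is $a\mapsto3a-2\xi$, and pushing $\xi$ is $a\mapsto(a+2\xi)/3$. Thus the non-halting steps define a partial map $\Phi$ whose graph is a finite union of rational polytopes.

By Lemma 18, we may require that $X$ be an initial configuration for $Y$, that $X''=\Phi(X')$, and that $X'\sim[X,X'']$. If $X'$ almost surely survives $n$ steps, then so does $X''$, and hence $X'$ survives $n+1$ steps. Therefore $X'$ almost surely never halts, and neither does $X$. This means that $Y\in E$.

Conversely, if $Y\in E$ almost surely, take $X'=\Phi^J(X)$ and $X''=\Phi^{J+1}(X)$. □

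**Proof of (b)** Let $g_0,g_1,\dots$ be a computable list of the rational polynomials on $[0,1]^m$, truncated to take values in $[0,1]$. By the Hahn–Banach and Weierstrass theorems, every closed convex set of laws has the form

$$\{\mu:\ \mu[g_j]\ge1/2\text{ for all }j\in A\} \tag{12}$$

for some $A\subset\mathbb N$. We identify $A$ with the point $\alpha=\sum_{j\in A}2\cdot3^{-j-1}$ of $\mathbf C_3$.

Consider variables $Y\in[0,1]^m$ and $V,T,U,B\in[0,1]$. Using Lemma 18, impose

$$\begin{aligned}
(Y,T)&\sim\big[(Y,1),\,(Y,T/2)\big],\\
(Y,T,U)&\sim\big[(Y,T,U/2),\,(Y,T,(U+1)/2)\big],\\
(T,B)&\sim\big[(T,0),\,(T,1)\big].
\end{aligned}$$

By iteration, the first equation says that $T=2^{-J}$ with $J$ independent of $Y$. The second says that $U$ is uniform and independent of $(Y,T)$. The third says that $B$ is a fair bit independent of $T$.

Require also that $V\in\mathbf C_3$, that $T\in\{0\}\cup\{2^{-j}:j\ge0\}$, and that $BU\le g_j(Y)$ whenever $T=2^{-j}$ and $j$ belongs to the set coded by $V$. Any violation can be detected from finitely many digits. So these requirements describe an effectively closed set, and they are definable by (a). Let $K$ be the resulting set of laws of $(Y,V)$.

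If $V=\alpha$ almost surely and $j\in A$, then

$$\tfrac12=\mathbb P(B=1\mid J=j)\le\mathbb P\big(U\le g_j(Y)\mid J=j\big)=\mathbb E[g_j(Y)].$$

Conversely, let the law $\mu$ of $Y$ belong to (12), and take $Y,J,U$ independent. Let $B$ be the indicator of $U\le g_J(Y)/(2\mu[g_J])$ if $J\in A$, and of $U\le1/2$ otherwise. All requirements then hold with $V=\alpha$. Hence $K_\alpha$ is the set (12). □

## References

[1] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, and B.H. Zhang. On the complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665, 2026.

[2] R.J. Aumann. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*, 1:67–96, 1974.

[3] G.P. Barker, A. Berman, and R.J. Plemmons. Positive diagonal solutions to the Lyapunov equations. *Linear and Multilinear Algebra*, 5:249–256, 1978.

[4] D. Bergemann and S. Morris. Robust predictions in games with incomplete information. *Econometrica*, 81:1251–1308, 2013.

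[5] Y. Bramoullé, R. Kranton, and M. D'Amours. Strategic interaction and networks. *American Economic Review*, 104:898–930, 2014.

[6] M. Fishelson, R. Kleinberg, P. Okoroafor, R. Paes Leme, J. Schneider, and Y. Teng. Full swap regret and discretized calibration. arXiv:2502.09332, 2025.

[7] D. Foster and R. Vohra. Calibrated learning and correlated equilibrium. *Games and Economic Behavior*, 21:40–55, 1997.

[8] I. Gilboa and E. Zemel. Nash and correlated equilibria: some complexity considerations. *Games and Economic Behavior*, 1:80–93, 1989.

[9] S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68:1127–1150, 2000.

[10] S. Hart and D. Schmeidler. Existence of correlated equilibria. *Mathematics of Operations Research*, 14:18–25, 1989.

[11] M.R. Herman. Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations. *Publications Mathématiques de l'IHÉS*, 49:5–233, 1979.

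[12] A.J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[13] E. Lehrer, E. Solan, and Y. Viossat. Equilibrium payoffs in finite games. arXiv:0902.2770, 2009.

[14] C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64:2354–2357, 1990.

[15] R.B. Myerson. Dual reduction and elementary games. *Games and Economic Behavior*, 21:183–202, 1997.

[16] H.T. Siegelmann and E.D. Sontag. Analog computation via neural networks. *Theoretical Computer Science*, 131:331–360, 1994.

[17] N.D. Stein, A. Ozdaglar, and P.A. Parrilo. Structure of extreme correlated equilibria: a zero-sum example and its implications. *International Journal of Game Theory*, 40:749–767, 2011.

[18] N.D. Stein, P.A. Parrilo, and A. Ozdaglar. Correlated equilibria in continuous games: characterization and computation. *Games and Economic Behavior*, 71:436–455, 2011.

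[19] G. Stoltz and G. Lugosi. Learning correlated equilibria in games with compact sets of strategies. *Games and Economic Behavior*, 59:187–208, 2007. Statement numbers refer to the preprint of May 2005.

[20] T. Ui. Correlated equilibrium and concave games. *International Journal of Game Theory*, 37:1–13, 2008.

[21] Y. Viossat. Is having a unique equilibrium robust? *Journal of Mathematical Economics*, 44:1152–1160, 2008.
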